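# A DIRECT PROOF OF THE CONVEXITY CRITERIA FOR EXTENSIONS OF FUNCTIONS OF 0-1 VARIABLES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $\hat f:R^n_+\to R$ be the Lovász extension of $f:\{0,1\}^n\to R$. In §2, for submodular $f$ with $f(0)=0$, we obtain the subadditivity of $\hat f$ by integrating one submodular inequality, two of whose terms cancel under a shift. In §3 we deduce, for arbitrary $f$, Singer's six equivalent conditions for submodularity, and we prove his convexity criterion for tight extensions. In §4 (Appendix) we compare the argument with earlier ones. Our proof of convexity needs neither greedy functions nor an uncrossing procedure. Against the tersest greedy proof, the saving is in ingredients and not in length.

## 1. INTRODUCTION

A real function on the subsets of $N=\{1,\dots,n\}$ may be viewed as a function on $C_n=\{0,1\}^n$, by writing

$$f(S)=f(e_S)\qquad(S\subseteq N),\tag{1.1}$$

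where $e_S$ is the incidence vector of $S$. To optimize $f$ by convex methods, one needs to know when its piecewise affine extensions are convex. Singer answered this in [15, §3]. We take his main theorem to be [15, theorem 3.3], which sharpens the result of Lovász [10] that $\hat f$ is convex exactly when $f$ is submodular. We also prove its companion for arbitrary triangulations with vertices in $C_n$, [15, theorem 3.2].

The substantial implication, from submodularity to convexity, goes back to Choquet [5]. The usual finite proof constructs the greedy linear functions of Edmonds [6] and Shapley [14], shows that they minorize $f$, and identifies $\hat f$ with their maximum (see [10], [15], [2]). The direct proofs in [12], [13] uncross a family of sets until it becomes a chain. That of Alfonsi [1] uses a dyadic induction and an approximation by integer-valued functions.

In §2 we shall instead bound the increase of $\hat f$ in the direction of one incidence vector. This takes one submodular inequality and one integration. Since every $x\geq0$ is a nonnegative combination of nested incidence vectors, convexity follows at once. This short route is the contribution of the present note. The theorems themselves are known.

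In §3 we shall complete the proofs of both of Singer's theorems. The remaining steps are standard, and we give them in full. No result from the literature is used in the proofs.

Finally, in §4 (Appendix), we shall state what has been simplified and where the claim of simplicity stops.

Let us fix the terminology. A function $f:C_n\to R$ is *submodular* if

$$f(S\cup T)+f(S\cap T)\leq f(S)+f(T)\qquad(S,T\subseteq N).\tag{1.2}$$

A function on a convex set is *polyhedral convex* if it is the maximum there of finitely many affine functions. For $x=\{\xi_i\}\in R^n$ and $s\in R$ we write $\{x>s\}=\{i\in N\mid \xi_i>s\}$. The set of permutations of $N$ is denoted by $\Pi_n$.

## 2. THE LOVÁSZ EXTENSION OF A FUNCTION $f:C_n\to R$

For $\pi\in\Pi_n$ and $0\leq k\leq n$, let $S^\pi_k=\{\pi(1),\dots,\pi(k)\}$. The vectors $e_{S^\pi_1},\dots,e_{S^\pi_n}$ form a basis of $R^n$, and their nonnegative combinations form the cone

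$$K_\pi=\{x\in R^n\mid \xi_{\pi(1)}\geq\dots\geq\xi_{\pi(n)}\geq0\}.$$

These cones have non-empty interiors and cover $R^n_+$. In particular, every $x\in R^n_+$ has a representation

$$x=\sum_{k=1}^{\ell}\lambda_ke_{S_k},\qquad \lambda_k\geq0,\quad S_1\subseteq\dots\subseteq S_\ell.\tag{2.1}$$

**Definition 2.1** ([10], [15]). If $f(0)=0$, the *Lovász extension* of $f$ is given at the point (2.1) by

$$\hat f(x)=\sum_{k=1}^{\ell}\lambda_kf(S_k)=\int_0^\infty f(\{x>s\})\,ds.\tag{2.2}$$

For arbitrary $f$, one extends $f-f(0)$ and then adds $f(0)$.

The second equality in (2.2) is the familiar level set formula. It holds because, as $s$ increases from $0$, the set $\{x>s\}$ equals $S_\ell,\dots,S_1$ on consecutive intervals of lengths $\lambda_\ell,\dots,\lambda_1$, and is empty afterwards. Thus $\hat f(x)$ does not depend on the representation (2.1), and $\hat f=f$ on $C_n$.

Let $\Psi_\pi$ be the affine function that agrees with $f$ at $e_{S^\pi_0}=0,e_{S^\pi_1},\dots,e_{S^\pi_n}$. In the notation of [15], $\Psi_\pi=f(0)+\Phi^o_\pi$. By definition 2.1,

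$$\hat f(x)=\Psi_\pi(x)\qquad(x\in K_\pi).\tag{2.3}$$

**Theorem 2.1.** *Let $f:C_n\to R$ be submodular, with $f(0)=0$. Then, for $x,y\in R^n_+$, $A\subseteq N$ and $t\geq0$,*

$$\hat f(y+te_A)\leq\hat f(y)+tf(A),\tag{2.4}$$

$$\hat f(y+x)\leq\hat f(y)+\hat f(x).\tag{2.5}$$

*Proof.* Put $U_s=\{y>s\}$, so that $U_s=N$ for $s<0$. The sets $U_s$ and $A\cap U_{s-t}$ have union $\{y+te_A>s\}$ and intersection $A\cap U_s$. Hence, by (1.2),

$$f(\{y+te_A>s\})-f(U_s)\leq f(A\cap U_{s-t})-f(A\cap U_s).\tag{2.6}$$

All four terms are step functions of $s$ that vanish for large $s$, and the last two are shifts of each other. Integration over $s\geq0$ therefore gives

$$\hat f(y+te_A)-\hat f(y)\leq\int_{-t}^0f(A\cap U_s)\,ds=tf(A),$$

which is (2.4). Now add the terms of (2.1) to $y$ one at a time. By (2.4), the total increase of $\hat f$ is at most $\sum_k\lambda_kf(S_k)=\hat f(x)$, which is (2.5). ∎

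**Remark 2.1.** a) The proof can be read as a single application of the known lattice inequality $\hat f(u\vee v)+\hat f(u\wedge v)\leq\hat f(u)+\hat f(v)$ (see [11, §4.3]). Let $z$ equal $y$ on $A$ and $0$ elsewhere. Then

$$y\vee(z+te_A)=y+te_A,\qquad y\wedge(z+te_A)=z,\qquad \hat f(z+te_A)=\hat f(z)+tf(A),$$

and $\hat f(z)$ cancels. The general idea of passing from the lattice inequality to convexity is Choquet's. For its development, see [9], [4], [16].

b) The proof does not use the finiteness of $N$, singletons, or complements. Let $\mathcal L$ be a family of subsets of any set, containing $\emptyset$ and closed under $\cup$ and $\cap$. Let $f:\mathcal L\to R$ be submodular, with $f(\emptyset)=0$. Consider the nonnegative functions $y$ with finitely many values and with $\{y>s\}\in\mathcal L$ for all $s\geq0$. For $A\in\mathcal L$ and $s\geq0$, all four sets in (2.6) belong to $\mathcal L$, so $y+te_A$ is again such a function. The same proof thus gives the known subadditivity of the Choquet integral on this class of functions.

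## 3. CONVEXITY OF TIGHT EXTENSIONS AND OF THE LOVÁSZ EXTENSION

We shall use the following standard fact.

**Lemma 3.1.** *Let $g$ be a real convex function on a convex set $K\subseteq R^n$. If $g$ agrees with an affine function $\Psi$ on a set $D\subseteq K$ with non-empty interior, then $\Psi\leq g$ on $K$.*

*Proof.* Let $u$ be interior to $D$ and let $x\in K$. For small $\varepsilon>0$, the convexity of $g-\Psi$ gives

$$0=(g-\Psi)\big((1-\varepsilon)u+\varepsilon x\big)\leq\varepsilon\,(g-\Psi)(x).\qquad∎$$

**Definition 3.1** ([15]). Let $\mathcal D=\{D_1,\dots,D_p\}$ be a triangulation of $[0,1]^n$ into $n$-simplices with vertices in $C_n$. Let $\Psi_i$ be the affine function that agrees with $f$ at the vertices of $D_i$. The *tight extension* $\bar f^{\mathcal D}$ is the function on $[0,1]^n$ that equals $\Psi_i$ on $D_i$ for each $i$.

This is consistent, since $\Psi_i$ and $\Psi_j$ agree at the vertices of the common face $D_i\cap D_j$. Also $\bar f^{\mathcal D}=f$ on $C_n$, since an extreme point of the cube is a vertex of every $D_i$ containing it.

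**Theorem 3.1** ([15, theorem 3.2]). *For $f:C_n\to R$ and $\mathcal D$ as in definition 3.1, the following are equivalent:*

1°. *$\bar f^{\mathcal D}$ is convex.*

2°. *$\bar f^{\mathcal D}$ is polyhedral convex.*

3°. *$\bar f^{\mathcal D}=\max_i\Psi_i$ on $[0,1]^n$.*

4°. *$f=\max_i\Psi_i$ on $C_n$.*

5°. *$\Psi_i\leq f$ on $C_n$, for every $i$.*

*Proof.* The implications 3°⇒2°⇒1° and 3°⇒4°⇒5° are immediate.

1°⇒3°. By lemma 3.1, $\Psi_i\leq\bar f^{\mathcal D}$ for every $i$. Equality holds on $D_i$, and the $D_i$ cover the cube.

5°⇒3°. At the vertices of $D_j$ we have $\Psi_i\leq f=\Psi_j$ for every $i$. Hence $\max_i\Psi_i=\Psi_j=\bar f^{\mathcal D}$ on $D_j$. ∎

We come now to the main theorem. Its proof does not use theorem 3.1.

**Theorem 3.2** ([15, theorem 3.3]). *For any $f:C_n\to R$, the following are equivalent:*

1°. *$f$ is submodular.*

2°. *$\hat f$ is convex on $R^n_+$.*

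3°. *$\hat f$ is polyhedral convex on $R^n_+$.*

4°. *$\hat f=\max_{\pi\in\Pi_n}\Psi_\pi$ on $R^n_+$.*

5°. *$f=\max_{\pi\in\Pi_n}\Psi_\pi$ on $C_n$.*

6°. *$\Psi_\pi\leq f$ on $C_n$, for every $\pi\in\Pi_n$.*

*Proof.* Adding a constant to $f$ adds it to $\hat f$ and to each $\Psi_\pi$, so we may assume $f(0)=0$. The implications 4°⇒3°⇒2° and 4°⇒5°⇒6° are immediate.

1°⇒2°. The function $\hat f$ is positively homogeneous by (2.2) and subadditive by (2.5).

2°⇒4°. By (2.3) and lemma 3.1, $\Psi_\pi\leq\hat f$ for every $\pi$. Equality holds on $K_\pi$, and these cones cover $R^n_+$.

6°⇒1° (as in Ichiishi [7]). Given $S,T\subseteq N$, let $\pi$ list first $S\cap T$, then the rest of $S\cup T$, then the rest of $N$. Since $\Psi_\pi$ is affine and $e_{S\cap T}+e_{S\cup T}=e_S+e_T$,

$$f(S\cap T)+f(S\cup T)=\Psi_\pi(e_{S\cap T})+\Psi_\pi(e_{S\cup T})=\Psi_\pi(e_S)+\Psi_\pi(e_T)\leq f(S)+f(T).\qquad∎$$

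## 4. APPENDIX: COMPARISON WITH EARLIER PROOFS

**Remark 4.1.** a) In [15], the proof of our theorem 3.1 uses the continuity of tight extensions, their representation (when convex) as suprema of affine functions, and an approximation lemma. Lemma 3.1 replaces all three. The proof there of our theorem 3.2 passes through the standard triangulation of the cube and an induction on $n$. Neither is needed above.

b) The uncrossing proofs are the closest earlier work. Lovász [12] uncrosses pairs of sets repeatedly, which calls for a termination argument. Ponce and Spector [13, §4] use two inductions to treat integer-valued functions, and then pass to a limit. For integer $y$ and $t=1$, the inequalities (2.6) are exactly those that arise when $A$ is uncrossed through the chain of level sets of $y$. The simplification consists in writing all these steps as one formula with a real shift $t$. No family of sets has to be updated, and real coefficients are covered from the start.

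c) Alfonsi [1] also applies (1.2) level by level. He splits the level sets of $x+y$ according to parity, which requires a lemma on staircase sets in the plane, a dyadic induction and an approximation. Adding one incidence vector at a time removes all three from the finite case. The papers [1], [12], [13] also treat functions with infinitely many values, for which our argument would need an approximation too.

d) The greedy proof has three steps. It obtains 1°⇒6° by induction or telescoping along $\pi$, then 6°⇒4° by applying $\Psi_\pi$ to (2.1), and finally 2°⇒1° by evaluating $\hat f$ at $(e_S+e_T)/2$. It thus reaches convexity through the $n!$ auxiliary functions $\Psi_\pi$ and the formula for their maximum. The proof of theorem 2.1 uses neither, which is why it applies unchanged in remark 2.1 b).

However, once stripped of linear programming duality and triangulations, the greedy proof of the whole six-fold equivalence is no longer than ours. If simplicity is measured by length alone, we do not improve on it. Our claim is a more direct proof of the central implication 1°⇒2°, with fewer ingredients.

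e) Other direct proofs exist. We know that of Le Cam and Buja ([3], see also [8]) only through its mention in [1], and a recent one for finite capacities (Math. Slovaca, doi:10.1515/ms-2025-0099) only through its abstract. We have not met the shift argument (2.6) elsewhere, but we cannot exclude that it has appeared before.

## REFERENCES

[1] A. Alfonsi, A simple proof for the convexity of the Choquet integral. Statist. Probab. Lett. 104 (2015), 22-25.

[2] F. Bach, Convex analysis and optimization with submodular functions: a tutorial. arXiv:1010.4207 (2010).

[3] A. Buja, Simultaneously least favorable experiments. I. Upper standard functionals and sufficiency. Z. Wahrsch. Verw. Gebiete 65 (1984), 367-384.

[4] A. Chateauneuf and B. Cornet, Choquet representability of submodular functions. Math. Program. 168 (2018), 615-629.

[5] G. Choquet, Theory of capacities. Ann. Inst. Fourier 5 (1953-54), 131-295.

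[6] J. Edmonds, Submodular functions, matroids, and certain polyhedra. In: Combinatorial structures and their applications. Gordon and Breach, New York, 1970, 69-87.

[7] T. Ichiishi, Super-modularity: applications to convex games and to the greedy algorithm for LP. J. Econom. Theory 25 (1981), 283-286.

[8] J. Kindler, A Mazur-Orlicz type theorem for submodular set functions. J. Math. Anal. Appl. 120 (1986), 533-546.

[9] H. König, The (sub/super)additivity assertion of Choquet. Studia Math. 157 (2003), 171-197.

[10] L. Lovász, Submodular functions and convexity. In: Mathematical programming. The state of the art (Bonn 1982). Springer-Verlag, Berlin, 1983, 235-257.

[11] L. Lovász, Submodular setfunctions on sigma-algebras, version 2. arXiv:2302.04704 (2023).

[12] L. Lovász, Choquet extension of non-monotone submodular setfunctions. arXiv:2504.18873 (2025).

[13] A. C. Ponce and D. Spector, Some remarks on capacitary integrals and measure theory. arXiv:2302.11847 (2023).

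[14] L. S. Shapley, Cores of convex games. Internat. J. Game Theory 1 (1971), 11-26.

[15] I. Singer, Extensions of functions of 0-1 variables and applications to combinatorial optimization. INCREST Preprint Series in Mathematics No. 28, Bucharest, 1984.

[16] R. Wang and J. Yu, Submodular risk measures. arXiv:2603.01232 (2026).
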